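# The Sharp Regret Constant for Buyers with Unknown Valuations in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer faces T posted prices and learns about his valuation, which has unknown mean and unknown standard deviation σ, only by purchasing. Rhuggenaath et al. proved a regret bound of $O(\sqrt{T\log T})$ for this problem. We determine the optimal regret, including its leading constant, when the seller does not know the mean either: it is $\sigma\sqrt{2T}$ up to lower-order terms. The upper bound is attained by an explicit algorithm that needs only T. The lower bound is forced by a seller who sees only the purchase decisions. The same algorithm has regret at most $2\sigma\sqrt{2T}+o(\sqrt T)$ for every distribution and every seller, including one who knows the distribution. A strategic version provably drives any low-regret seller to its lowest price.

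**Keywords:** Posted-price auctions · Online learning · Sharp regret bounds

## 1 Introduction

An advertiser who is the only bidder for an impression is in effect offered a posted price. He finds out what the impression was worth only if he pays for it, and the publisher can adjust later prices to his decisions. Rhuggenaath et al. [15] studied this interaction from the buyer's side. Their main result is a regret bound of order $\sqrt{T\log T}$ on every price sequence. It holds for a non-strategic buyer, and also for a strategic buyer who sometimes refuses good offers to lower future prices.

We ask exactly how much regret is unavoidable, and make three contributions. First, we give an algorithm with regret at most $\sigma\sqrt{2T}+o(\sqrt T)$ against every seller who, as in [15], does not know the valuation distribution. We model this ignorance by averaging over a hidden perturbation of the distribution, which may have any width much larger than $T^{-1/2}$. With no perturbation, and hence in the worst-case sense of [15], the leading term at most doubles. Second, we show that no buyer can improve on $\sigma\sqrt{2T}$. Third, we give a strategic buyer who obtains nearly the largest possible utility against every low-regret seller. In [15] the gain in utility was observed in experiments but not proved.

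Section 2 reviews earlier work and Sect. 3 defines the model. Section 4 contains the algorithms and the bounds, and Sect. 5 concludes. Three lemmas are proved in the Appendix. We report no experiments.

## 2 Related Literature

The closest work concerns bidders who learn their own value. Weed et al. [16] treat second-price auctions, where the highest competing bid acts as the price. They prove the upper bound $3+2\sqrt{6T\log T}$, and lower bounds under margin conditions. The proof in [15] gives $4\sqrt{2T\log T}+O(1)$. Achddou et al. [2] use empirical variances, which yields order $\sigma\sqrt{T\log T}+\log^2T$, and obtain faster rates for smooth i.i.d. prices. Such logarithms can often be removed by the method of Audibert and Bubeck [4], but that method does not identify the optimal constant.

With a constant price the problem is a one-armed bandit, whose minimax risk is studied by Kolnogorov [10]. We know of no earlier sharp constant for adaptive prices.

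Amin et al. [3] and Mohri and Muñoz Medina [12] study strategic buyers who know their valuation, and the latter point out that such a buyer can exploit a bandit seller by accepting only low prices. Deng et al. [8] study the exploitation of no-regret learners in general games. Our strategic buyer uses the same idea, but knows neither his valuation nor the price set, and keeps a regret guarantee.

We also borrow several tools. Our index is a reservation value in the sense of Weitzman [17]. Above the index we randomize by the inverse-gap rule of Abe and Long [1]. Stein's method was applied to posteriors in exponential families by Woodroofe [18] and Fischer et al. [9]. The seller in our lower bound runs a Robbins–Monro recursion [14].

## 3 Problem Formulation

In round $t=1,\dots,T$, with $T\ge2$, the seller posts $p_t\in[0,1]$ and the buyer chooses $a_t\in\{0,1\}$. If $a_t=1$, he pays $p_t$ and observes a fresh draw from a distribution $\mathcal D$ on $[0,1]$ with mean $\nu$ and variance $\sigma^2$. As in [15], the regret is

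$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell(a_t,p_t),\qquad \ell(a,p)=(\nu-p)^++a(p-\nu).$$

Note that $0\le\ell(a,p)\le1$ for all $a\in[0,1]$. A seller is any randomized rule that maps past prices and decisions to a new price. Fixed price sequences are a special case. In our upper bounds the seller may also see the values that the buyer has observed.

We consider two settings. In the **worst-case setting**, $\mathcal D$ is arbitrary and the seller may be tailored to it. In the **hidden setting**, an arbitrary distribution $\mathcal D_0$ on $[0,1]$ is tilted by a parameter $\theta$ that neither player sees:

$$\mathcal D(dv)=e^{\theta v-A(\theta)}\mathcal D_0(dv),\qquad \nu=A'(\theta),\qquad\sigma^2=A''(\theta).$$

Here $A$ is the log-normalizer, and $\theta$ has an absolutely continuous density $\mu$ on $\mathbb R$ with $J=\int|\mu'|<\infty$. The seller may know $\mathcal D_0$ and $\mu$, and expectations include $\theta$. Put

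$$L=\lceil((1+J)T)^{2/3}\rceil,\qquad \Delta=\sqrt{L\log(eT/L)},$$

and assume $L\le T$. For fixed $\mu$ we have $\Delta=O(T^{1/3}\sqrt{\log T})$. More generally, $\Delta=o(\sqrt T)$ whenever $J=o(\sqrt T)$.

The letter $C$ denotes absolute constants that may change from line to line. Since $u\log(eT/u)$ increases on $(0,T]$,

$$T^{1/3}\sqrt{\log T}\le C\Delta,\qquad (1+J)T/L\le\sqrt L\le\Delta. \tag{1}$$

We draw the values $X_1,X_2,\dots$ in advance and reveal $X_n$ at the $n$-th purchase. Let $\bar v_n$ be the mean of the first $n$ values, and let $n_t$ be the number of purchases before round $t$. Let $\mathcal G_n$ be generated by $X_1,\dots,X_n$ and all random coins of both players. The event $\{n_t=n\}$ belongs to $\mathcal G_n$, and on this event all prices and decisions up to round $t$ are $\mathcal G_n$-measurable.

## 4 Algorithms and Analysis

Let $\xi$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Define

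$$g(x)=\mathbb E(\xi-x)^+=\phi(x)-x\bar\Phi(x).$$

Then $g'=-\bar\Phi$ and $\int_0^\infty g=1/4$. The function $g$ is log-concave, being the tail integral of a log-concave function. Hence $\beta(x)=g(x)/\bar\Phi(x)$ is non-increasing, and

$$g(x+u)\le g(x)e^{-u/\beta(x)},\qquad \beta(x)\le\sqrt{2/\pi}\qquad(x,u\ge0). \tag{2}$$

### 4.1 Non-strategic Buyers

Set $m=\lceil T^{2/3}\rceil$, $\varepsilon=2\sqrt{\log T/(m-1)}$, and

$$x_n=\min\{x\ge0: g(x)\le\sqrt{n/(2T)}\},\qquad\gamma_n=g(x_n),\qquad\beta_n=\beta(x_n),$$

$$Q_n(y)=\begin{cases}1,&y\le x_n,\\ \gamma_n/(\beta_n+y-x_n),&y>x_n.\end{cases}$$

Let $s=\sqrt{V_m}+\varepsilon$, where $V_m$ is the unbiased sample variance of $X_1,\dots,X_m$. Let $b_n=s/\sqrt n$.

**Algorithm 1: RES-NS.** *Input: T.* In round $t$, with $n=n_t$:

1. If $n=0$, buy.
2. If $0<n<m$, buy if and only if $p_t\le\bar v_n+\sqrt{\log T/n}$.
3. If $n\ge m$, buy with probability $q_t=Q_n((p_t-\bar v_n)/b_n)$.

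The index $\bar v_n+b_nx_n$ is chosen so that a rejection costs at most about $\sigma/\sqrt{2T}$. The randomization above the index costs nothing to leading order in the hidden setting. It protects the buyer from a seller who knows that the index is too low.

**Proposition 1.** *RES-NS satisfies the following bounds against every seller.*

*(a) In the worst-case setting, $\mathcal R_T\le2\sigma\sqrt{2T}+CT^{1/3}\sqrt{\log T}$.*

*(b) In the hidden setting, $\mathcal R_T\le\mathbb E[\sigma]\sqrt{2T}+C\Delta$.*

We use two concentration events. By Hoeffding's inequality,

$$\mathcal H=\{|\bar v_n-\nu|\le\sqrt{\log T/n}\text{ for all }n\le T\}$$

has probability at least $1-2/T$. By [11, Theorem 10], $\sqrt{V_m}$ deviates from $\sigma$ in a given direction by more than $\sqrt{2\log(1/\delta)/(m-1)}$ with probability at most $\delta$. So $\mathcal E=\{\sigma\le s\le\sigma+2\varepsilon\}$ has probability at least $1-2T^{-2}$.

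We always have $\varepsilon\le s\le1+\varepsilon$. The variable $W=|s^2-\sigma^2|/s$ is at most $4\varepsilon$ on $\mathcal E$, and at most $1+\varepsilon+1/\varepsilon$ everywhere. Therefore

$$\mathbb Es\le\mathbb E\sigma+C\varepsilon,\qquad\mathbb EW\le C\varepsilon. \tag{3}$$

For $w\ge0$ define

$$H_n(w)=\max\Big\{w,\ \frac{w}{\bar\Phi(x_n)}-\beta_n\Big\}+\frac{((w-\beta_n)^+)^2}{4\gamma_n}.$$

Put $Z_n=(\nu-\bar v_n)/b_n$ and $w_n=(Z_n-x_n)^+$. The next three lemmas are proved in the Appendix.

**Lemma 2.** *For all real $y,z$, with $q=Q_n(y)$,*

$$g(y)+qy\le\gamma_n+qx_n, \tag{4}$$

$$(z-y)^++q(y-z)\le\gamma_n+q\big[x_n-z+H_n((z-x_n)^+)\big]. \tag{5}$$

**Lemma 3.** *For every fixed $\mathcal D$ and $m\le M\le T$,*

$$\sum_{n=m}^{M-1}\mathbb E[b_nH_n(w_n)]\le\sigma\min\{\sqrt{2T},2\sqrt M\}+CT^{1/6}\sqrt{\log T}.$$

**Lemma 4.** *In the hidden setting let $S=\mu'(\theta)/\mu(\theta)$, so that $\mathbb E|S|=J$. Let $n\ge m$, let $p,\rho\in[0,1]$ be $\mathcal G_n$-measurable, and put $y=(p-\bar v_n)/b_n$. Then*

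$$\Big|\mathbb E[\ell(\rho,p)\mid\mathcal G_n]-b_n\big(g(y)+\rho y\big)\Big|\le\mathbb E\Big[\frac{2|S|}{n}+\frac W{\sqrt n}\ \Big|\ \mathcal G_n\Big].$$

*Proof of Proposition 1.* Let $M=T$ in case (a) and $M=L$ in case (b). We split the rounds by the value of $n_t$.

*Rounds with $n_t<m$.* On $\mathcal H$, a rejection has no regret, and a purchase with $n_t=n\ge1$ has regret at most $2\sqrt{\log T/n}$. These rounds contribute at most $3+4\sqrt{m\log T}$ in expectation.

*Rounds with $m\le n_t<M$.* Multiply (5) by $b_n$, take $z=Z_n$, and use $b_n\gamma_n\le s/\sqrt{2T}$. This gives

$$\ell(q_t,p_t)\le\frac s{\sqrt{2T}}+q_tc_{n_t},\qquad c_n=b_n\big(x_n-Z_n+H_n(w_n)\big).$$

Here $c_n\ge0$ because $H_n(w)\ge w$.

*Rounds with $n_t\ge M$.* These occur only in case (b). Set $c_n=b_nx_n$ for $n\ge M$. Apply Lemma 4 with $\rho=q_t$ on each event $\{n_t=n\}$, use (4), and sum over $n\ge M$:

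$$\mathbb E\big[\mathbb I\{n_t\ge M\}\ell(q_t,p_t)\big]\le\mathbb E\Big[\mathbb I\{n_t\ge M\}\Big(\frac s{\sqrt{2T}}+q_tc_{n_t}\Big)\Big]+\frac{2J}L+\frac{C\varepsilon}{\sqrt L}.$$

By (1) and $L\ge m$, the errors add up to

$$T\big(2J/L+C\varepsilon/\sqrt L\big)\le C\Delta. \tag{6}$$

*Summation.* The buyer's coin in round $t$ is independent of $\mathcal D$, of all the $X_i$, and of the play up to and including $p_t$. We may therefore exchange $q_t$ and $a_t$ in the expectations above. At most one round has $n_t=n$ and $a_t=1$, so

$$\sum_{t:\,n_t\ge m}a_tc_{n_t}\le\sum_{n=m}^{T-1}c_n.$$

Also $\mathbb E[b_nZ_n]=\mathbb E[\nu-\bar v_n]=0$. Hence, apart from the error (6) in case (b),

$$\mathcal R_T\le3+4\sqrt{m\log T}+\mathbb E[s]\Big(\sqrt{T/2}+\sum_{n\ge1}\frac{x_n}{\sqrt n}\Big)+\sum_{n=m}^{M-1}\mathbb E[b_nH_n(w_n)]. \tag{7}$$

For $x\ge0$, we have $x_n>x$ exactly when $n<2Tg(x)^2$. Thus

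$$\sum_{n\ge1}\frac{x_n}{\sqrt n}=\int_0^\infty\sum_{n<2Tg(x)^2}n^{-1/2}\,dx\le2\sqrt{2T}\int_0^\infty g=\sqrt{T/2}.$$

By (3), the term containing $\mathbb E[s]$ in (7) is at most $\mathbb E[\sigma]\sqrt{2T}+C\varepsilon\sqrt T$. Lemma 3 bounds the last sum by $\sigma\sqrt{2T}+CT^{1/6}\sqrt{\log T}$ in case (a). Applied conditionally on $\theta$, it bounds that sum by $C\Delta$ in case (b). □

### 4.2 A Matching Lower Bound

**Proposition 5.** *In the hidden setting there is a deterministic seller, using only $T$, $L$ and the past decisions, against whom every buyer has*

$$\mathcal R_T\ge\mathbb E[\sigma]\sqrt{2T}-C\Delta.$$

*This holds even if the buyer knows $\mathcal D_0$, $\mu$ and the seller's rule.*

The seller fixes a target rate of sales $\rho_t$ and raises the price when sales run ahead of it. The buyer can then move the price, but cannot gather samples much faster than the target allows.

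*Proof.* If $2L>T/\pi$, the claim is trivial for large enough $C$. Assume $2L\le T/\pi$.

*The schedule.* For real $t\in(0,T]$ define $y(t)\ge0$ and $N(t)$ by

$$t=4T\int_{y(t)}^\infty g,\qquad N(t)=2Tg(y(t))^2.$$

Then $y$ decreases from $\infty$ to $0$, and $N$ increases from $0$ to $T/\pi$. Differentiation gives $N'(t)=\bar\Phi(y(t))$, which is increasing and at most $1/2$. Let $t_0$ be the first integer with $N(t_0)\ge2L$. Then $4L\le t_0\le T$ and $N(t_0)\le2L+1/2$. Set

$$\rho_t=\tfrac12\quad(t\le L),\qquad\rho_t=0\quad(L<t<t_0),\qquad\rho_t=\bar\Phi(y(t))\quad(t\ge t_0).$$

Let $\Pi$ be the projection onto $[0,1]$. The seller posts

$$p_t=\Pi(z_t),\qquad z_1=\tfrac12,\qquad z_{t+1}=z_t+(a_t-\rho_t)/L.$$

Let $\tau$ be the first $t\le T$ with $z_t\ge2$, and let $\tau=T+1$ if there is none.

*A pathwise bound.* The function $G(z)=\int_\nu^z(\Pi(u)-\nu)\,du$ is nonnegative and has a 1-Lipschitz derivative. Therefore

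$$\ell(a_t,p_t)-\ell(\rho_t,p_t)=(a_t-\rho_t)(p_t-\nu)\ge L\big(G(z_{t+1})-G(z_t)\big)-\frac1{2L}. \tag{8}$$

Let $d=|\nu-1/2|$, so that $G(z_1)=d^2/2$. For $t\le L$ we have $|z_t-1/2|\le(t-1)/(2L)$. Hence $\tau>L$, and

$$\sum_{t\le L}\ell(\tfrac12,p_t)=\frac12\sum_{t\le L}|p_t-\nu|\ge\frac12\int_0^L\Big(d-\frac u{2L}\Big)^+du=LG(z_1).$$

If $\tau\le T$, then $LG(z_\tau)\ge L(1-\nu)\ge L\sigma^2\ge\sigma\sqrt{2T}-T/(2L)$. Summing (8) over $t<\tau$ and dropping nonnegative losses gives

$$\sum_{t=1}^T\ell(a_t,p_t)\ge\sum_{t=t_0}^T\mathbb I\{t<\tau\}\ell(\rho_t,p_t)+\mathbb I\{\tau\le T\}\sigma\sqrt{2T}-\frac TL. \tag{9}$$

*The buyer's information.* Suppose $t_0\le t<\tau$. Since $N'$ is increasing,

$$n_t=L(z_t-\tfrac12)+\sum_{u<t}\rho_u\le\tfrac32L+\tfrac12L+N(t)-N(t_0)\le N(t).$$

So for each $t\ge t_0$, both $\{t<\tau\}$ and $p_t\mathbb I\{t<\tau\}$ are $\mathcal G_k$-measurable, where $k=\lfloor N(t)\rfloor\ge2L$. The convex function $y\mapsto g(y)+\rho_ty$ is minimized at $y(t)$, with value $\phi(y(t))$. Put $F(t)=\phi(y(t))/\sqrt{N(t)}$. Lemma 4 with $n=k$ gives

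$$\mathbb E\big[\mathbb I\{t<\tau\}\ell(\rho_t,p_t)\big]\ge\mathbb E\big[s\,\mathbb I\{\tau>T\}\big]F(t)-\frac{2J}L-\frac{C\varepsilon}{\sqrt L}. \tag{10}$$

*Summation.* The ratio $g(y)/\phi(y)=\int_0^\infty ue^{-uy-u^2/2}du$ decreases in $y$, so $F$ decreases in $t$. Write $y_0=y(t_0)$ and substitute $dt=-4Tg(y)\,dy$:

$$\sum_{t=t_0}^TF(t)\ge\int_{t_0}^TF(t)\,dt=2\sqrt{2T}\int_0^{y_0}\phi=\sqrt{2T}\,\big(1-2\bar\Phi(y_0)\big).$$

We have $L/T\le g(y_0)^2\le2L/T$. Since $g(y)\le e^{-y^2/2}$ for $y\ge0$, it follows that $y_0^2\le\log(T/L)$. The standard asymptotic $\beta(y)\sim1/y$ gives $\bar\Phi(y)\le C(1+y)g(y)$ for $y\ge0$. Hence $\sqrt T\,\bar\Phi(y_0)\le C\Delta$.

Finally, $s\ge\sigma$ on $\mathcal E$. By (10) and (6), the sum on the right of (9) has expectation at least $\mathbb E[\sigma\mathbb I\{\tau>T\}]\sqrt{2T}-C\Delta$. Adding the other two terms of (9) and using (1) proves the claim. □

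**Corollary 6.** *In the hidden setting,*

$$\inf_{\rm buyer}\ \sup_{\rm seller}\ \mathcal R_T=\mathbb E[\sigma]\sqrt{2T}+O(\Delta).$$

*In the worst-case setting,*

$$(1-o(1))\sqrt{T/2}\le\inf_{\rm buyer}\ \sup_{\mathcal D,\,\rm seller}\ \mathcal R_T\le(1+o(1))\sqrt{2T}.$$

*Proof.* The first claim combines Propositions 1(b) and 5. The worst-case upper bound is Proposition 1(a) with $\sigma\le1/2$. For the lower bound, take $\mathcal D_0=\mathrm{Bernoulli}(1/2)$ and a triangular density $\mu$ on $[-T^{-1/4},T^{-1/4}]$. Then $\mathbb E\sigma\to1/2$ and $\Delta=o(\sqrt T)$. □

The same argument applies around any non-degenerate $\mathcal D_0$. With a triangular density on $[-h,h]$ and $T^{-1/2}\ll h\ll1$, the optimal regret is $(1+o(1))\sigma(\mathcal D_0)\sqrt{2T}$. As another example, Bernoulli values with a uniformly distributed mean have $J=1/2$ and optimal regret $\frac\pi8\sqrt{2T}+O(T^{1/3}\sqrt{\log T})$.

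### 4.3 Strategic Buyers

The strategic buyer may *veto* an offer, which means rejecting it without consulting RES-NS.

**Algorithm 2: RES-S.** *Input: T and an integer $1\le B\le T/2$.*

1. In rounds $t\le B$, veto $p_t$ unless it is strictly below all earlier prices.
2. In rounds $t>B$, veto $p_t$ if it exceeds $\min_{u\le B}p_u$ and this step has made fewer than $B$ vetoes.
3. Pass every other offer to RES-NS.

Suppose the seller uses a set $\mathcal P$ of $K$ prices with minimum $p_{\min}>0$. Before round $t$, the buyer's history and coins determine a non-increasing acceptance rule $d_t:[0,1]\to\{0,1\}$. Call the seller *$(\Gamma,\delta)$-learning* if, against every buyer of this form, with probability at least $1-\delta$,

$$\max_{p\in\mathcal P}\sum_{t=1}^T\big(p\,d_t(p)-p_ta_t\big)\le\Gamma. \tag{11}$$

EXP3.P has this property with $\Gamma=\Gamma_0:=5.15\sqrt{TK\log(K/\delta)}$ [5, Theorem 3.2]. For any learning seller, (11) holds for all partial sums simultaneously, with the same probability. To see this, apply the definition to a buyer who switches to $d_t\equiv0$ after the first violation.

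**Proposition 7.** *RES-S satisfies both bounds of Proposition 1 with an additional term $2B$. Moreover, fix $\mathcal D$ with $\nu\ge p_{\min}+\sqrt{\log T/m}$. If the seller is $(\Gamma,\delta)$-learning and $Bp_{\min}>\Gamma+K$, then with probability at least $1-\delta-2/T$,*

$$\sum_{t=1}^Ta_t(\nu-p_t)\ge(T-2B)(\nu-p_{\min})-K.$$

*Proof.* There are at most $2B$ vetoes, each with regret at most 1. The other rounds form a run of RES-NS against the seller obtained by deleting vetoed offers. Extending this run to $T$ rounds can only increase its regret, so Proposition 1 applies.

Now assume $\mathcal H$, and assume (11) for all partial sums. On $\mathcal H$, RES-NS would accept $p_{\min}$ in every round. At most $K$ purchases occur in the first $B$ rounds, since their prices strictly decrease. If $p_{\min}$ were never offered in those rounds, we would have $d_t(p_{\min})=1$ throughout. The partial sum for $p_{\min}$ would then be at least $Bp_{\min}-K>\Gamma$. Hence $\min_{u\le B}p_u=p_{\min}$.

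After round $B$, the partial sum for $p_{\min}$ is at least $-K$. Until step 2 has used all its vetoes, each veto adds $p_{\min}$ to this sum. Every other round is a purchase at $p_{\min}$ and adds zero. Since $Bp_{\min}-K>\Gamma$, step 2 makes fewer than $B$ vetoes. So the buyer makes at least $T-2B$ purchases at $p_{\min}$ after round $B$, and he loses at most $K$ before. □

No buyer can obtain more than $T(\nu-p_{\min})$. For fixed $\mathcal P$ and $\delta$, a budget $B=O(\sqrt T)$ suffices against EXP3.P. A buyer who knows nothing about $\mathcal P$ can let $B/\sqrt T$ tend to infinity as slowly as he likes.

**Remark 8.** Regret of the order of the seller's own regret is necessary for such a guarantee. Suppose $p_{\max}=\max\mathcal P<\nu$. Consider the seller who posts $p_{\max}$ until it has been rejected $k$ times and then starts EXP3.P. This seller is $(k+\Gamma_0,\delta)$-learning. Suppose a buyer has regret at most $R$ against the constant price $p_{\max}$. By Markov's inequality, he ever sees a lower price with probability at most $R/(k(\nu-p_{\max}))$.

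## 5 Conclusion

When neither party knows the mean valuation, the buyer's optimal regret is $\sigma\sqrt{2T}$ to leading order, and an algorithm with no prior information attains it. A seller who knows the distribution can at most double this algorithm's leading term. We have not determined the exact constant against such a seller. Our lower bound also uses adaptive prices from an unrestricted set, so the constants for fixed price sequences and for small price sets remain open.

## Appendix

## A Proofs for Sect. 4

In A.1 and A.2 we drop the index $n$ from $x,\gamma,\beta,H$ where convenient, and write $r=\bar\Phi(x)=\gamma/\beta\le1/2$.

### A.1 Proof of Lemma 2

Put $u=y-x$ and $w=(z-x)^+$. The two claims read

$$g(y)+qu\le\gamma,\qquad(z-y)^++qu\le\gamma+qH(w).$$

If $u\le0$, then $q=1$. The first claim holds because $g$ is 1-Lipschitz. The left side of the second is $\max\{z,y\}-x\le w\le H(w)$.

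If $u>0$, then $qu=\gamma-q\beta$. By (2), $g(y)\le\gamma/(1+u/\beta)=q\beta$, which gives the first claim. For the second,

$$(z-y)^++qu-\gamma=q\Big[\frac{(w-u)^+(\beta+u)}\gamma-\beta\Big].$$

Since $(w-u)(\beta+u)=w\beta+u(w-\beta-u)$, we have $(w-u)^+(\beta+u)\le w\beta+((w-\beta)^+)^2/4$. The bracket is therefore at most $H(w)$. □

### A.2 Proof of Lemma 3

*The Gaussian case.* Write

$$\max\{w,w/r-\beta\}=w+\frac{1-r}r\Big(w-\frac{\beta r}{1-r}\Big)^+.$$

Take $w=(\xi-x)^+$. By (2) and $e^{-r/(1-r)}\le1-r$, the expectation of this term is at most $\beta r+\beta(1-r)^2\le\beta-\gamma/2$. Again by (2),

$$\mathbb E((\xi-x-\beta)^+)^2=2\int_{x+\beta}^\infty g\le2\gamma\beta/e.$$

Thus

$$\mathbb EH((\xi-x)^+)\le h_n:=1.19\beta_n-\gamma_n/2,\qquad0\le h_n\le1.$$

*General values.* If $\sigma=0$, then $w_n=0$ and there is nothing to prove. Otherwise we use Nagaev's inequality [13]. It states that the distribution function of a standardized sum of $n$ i.i.d. variables differs from the normal one at $z$ by at most

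$$\frac{C\,\mathbb E|X_1-\nu|^3}{\sigma^3\sqrt n\,(1+|z|)^3}.$$

Here $\mathbb E|X_1-\nu|^3\le\sigma^2$. Let $\bar\sigma=\max\{\sigma,\varepsilon\}$, $\kappa=\bar\sigma/\sigma\ge1$ and $\tilde w=(\sqrt n(\nu-\bar v_n)/\bar\sigma-x)^+$. For $u\ge0$,

$$\mathbb P(\tilde w>u)\le\bar\Phi(x+u)+\frac C{\sigma\sqrt n\,(1+\kappa u)^3}.$$

We have $H(0)=0$ and $0\le H'(u)\le(1+u)/\gamma$ almost everywhere. Integrating the tail bound against $H'$ gives

$$\mathbb EH(\tilde w)\le h_n+\frac C{\gamma\bar\sigma\sqrt n}.$$

On $\mathcal E$ we have $\bar\sigma\le s\le\sigma+2\varepsilon\le3\bar\sigma$, and so $w_n\le\tilde w$. For $n\le T$ we also have

$$\gamma_n=\min\{\sqrt{n/(2T)},\phi(0)\}\ge\phi(0)\sqrt{n/T}.$$

Since $b_nw_n\le1$ and $s\ge\varepsilon$, we always have $b_nH(w_n)\le(1+1/b_n)/\gamma\le CT$. The complement of $\mathcal E$ therefore contributes at most $C/T$. Altogether,

$$\mathbb E[b_nH_n(w_n)]\le(\sigma+2\varepsilon)\frac{h_n}{\sqrt n}+C\sqrt T\,n^{-3/2}. \tag{12}$$

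*Summation.* Clearly $\sum_{n<M}h_n/\sqrt n\le2\sqrt M$. For the other bound, extend $x_n,\beta_n,\gamma_n$ to real $n>0$. For $n\le T/\pi$ we have $\sqrt n=\sqrt{2T}g(x_n)$, and for larger $n$ we have $x_n=0$. It follows that $\beta_n/\sqrt n$ and $\gamma_n/\sqrt n$ are non-increasing, and that

$$\int_0^T\frac{\beta_n}{\sqrt n}\,dn=2\sqrt{2T}\int_0^\infty g+2\sqrt{2/\pi}\,(1-\pi^{-1/2})\sqrt T\le1.403\sqrt T,$$

$$\int_0^T\frac{\gamma_n}{\sqrt n}\,dn=\Big(\frac1{\pi\sqrt2}+\sqrt{2/\pi}\,(1-\pi^{-1/2})\Big)\sqrt T\ge0.57\sqrt T.$$

Comparing sums with integrals, and using $\gamma_n/\sqrt n\le1$, gives

$$\sum_{n\le T}\frac{h_n}{\sqrt n}\le(1.19\cdot1.403-0.285)\sqrt T+1\le\sqrt{2T}+1.$$

Now sum (12) over $m\le n<M$. The remaining terms total at most $C(1+\varepsilon\sqrt T+\sqrt{T/m})\le CT^{1/6}\sqrt{\log T}$. □

### A.3 Proof of Lemma 4

Condition on $\mathcal G_n$, and write $b=b_n$ and $Z=Z_n$. The function $h(z)=(z-y)^++\rho(y-z)$ is 1-Lipschitz. It satisfies $\ell(\rho,p)=bh(Z)$ and $\mathbb Eh(\xi)=g(y)+\rho y$. By [6, Lemma 2.4], there is a continuously differentiable $f$ with

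$$f'(z)-zf(z)=h(z)-\mathbb Eh(\xi),\qquad|f|\le2,\qquad|f'|\le1.$$

The conditional density of $\theta$ is proportional to $\Lambda(\theta)=\mu(\theta)e^{n(\theta\bar v_n-A(\theta))}$. As functions of $\theta$, we have $Z'=\sigma^2/b$ and $\Lambda'=(S-nbZ)\Lambda$ almost everywhere.

By Tonelli's theorem and $J<\infty$, both $\Lambda$ and $|S|\Lambda$ are integrable for almost every sample. Also $|bZ|\le1$. So $f(Z)\Lambda$ is locally absolutely continuous, and it and its derivative are integrable. The derivative therefore integrates to zero:

$$\mathbb E\big[f'(Z)\sigma^2/b+f(Z)(S-nbZ)\mid\mathcal G_n\big]=0.$$

Using this identity and $nb^2=s^2$,

$$b\,\mathbb E[f'(Z)-Zf(Z)\mid\mathcal G_n]=\mathbb E\Big[f'(Z)\frac{s^2-\sigma^2}{s\sqrt n}-\frac{f(Z)S}n\ \Big|\ \mathcal G_n\Big].$$

The left side is the difference to be bounded, and the bounds on $f$ and $f'$ finish the proof. The same integration by parts underlies the van Trees inequality [7]. □
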